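# Quantum Karhunen-Loève Transforms: Polylogarithmic Circuits for ARMA and Long-Memory Windows, and PSPACE-Hardness for Multichannel Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Karhunen-Loève transform (KLT) of an autoregressive window is a cosine transform followed by corrections of Cauchy type. Thornton asked whether these corrections have efficient quantum circuits, as the cosine transform does. We show that they do. For a window of length $M$ of any stable vector ARMA model with rational parameters, we construct a circuit that implements, to error $\varepsilon$, the ordered KLT of a matrix within $\varepsilon$ of the covariance. Its size and its classical design time are polynomial in $\log M$, $\log(1/\varepsilon)$ and the bit length of the model. No eigenvalue gap is assumed, and no oracle or quantum memory is used. The same holds for every fixed, efficiently evaluable, piecewise analytic spectrum with integrable power singularities, and for ARIMA and fractional Brownian windows. The construction rests on the fact that a low-rank perturbation moves little eigenvector mass across any cut of the ordered spectrum. The result does not extend to two dimensions unless $\mathsf{BQP}=\mathsf{PSPACE}$. There is one fixed multichannel nearest-neighbor moving-average field for which uniform polylogarithmic circuits that decorrelate rectangular windows, to inverse polynomial accuracy, would imply that equality.

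## I. Introduction

The discrete cosine transform entered signal processing as a fast substitute for the KLT of a Markov window [2], [3]. Recent work has identified what the substitute leaves out. Reznik factored the first-order KLT into cosine cores and two Cauchy stages [4], a Cauchy stage being the eigenbasis of a rank-one update of a diagonal matrix [6]. Thornton [1] treated every order, together with moving-average, integrated and vector windows, and obtained a cascade of such stages (see also [5]). Classically the stages are applied in nearly linear time by multipole methods [7], which also underlie fast eigensolvers for general Toeplitz matrices [8].

On a quantum computer the Fourier and cosine transforms of length $M$ take $O(\log^2M)$ gates [9]. The paper [1] closes by asking whether the Cauchy stages have efficient circuits too. It also names the difficulty: the eigenvalue gaps can be of order $M^{-2}$, so phase estimation takes time polynomial in $M$. Quantum principal component analysis [10] meets the same obstacle, and circuits that multiply by a Toeplitz matrix [11] do not give its eigenbasis. Polylogarithmic circuits have recently been found for the Hermite transform and other classical polynomial families [12]–[14]. They rely on Lie-algebraic structure and explicit eigenvalues, which a window covariance does not offer. General unitary synthesis [15] needs an oracle that is not known to be efficiently computable. We are aware of no published polylogarithmic circuit for the windows considered here.

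The results come in three parts. The first is a criterion for a unitary to have a small circuit. The *flux* of a unitary is the largest squared mass that it carries across a cut of the index set. A unitary of small flux has a small circuit if its entries and the masses of its submatrices can be computed (Theorem 1). The change of eigenbasis under a perturbation of rank $r$ has flux of order $r$ times the *logarithm* of the inverse gap, plus the size of the eigenvalue clusters (Theorem 2). This removes the obstacle named in [1], and it treats the whole cascade in one step.

The second part supplies the entries and masses. A window has exponentially many eigenvalues in the number of qubits, so the design stage cannot be tabulated. We perform it on demand, in polylogarithmic time, for every diagonal-plus-low-rank matrix whose data are piecewise polynomial in the index (Propositions 1 and 2, Theorem 3). This gives the main result, a polylogarithmic quantum KLT for every window with a rational state-space realization of spectral radius at most one (Theorem 4). Piecewise analytic spectra, including long-memory spectra, reduce to that case (Corollary 1).

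The third part concerns images. For one fixed multichannel field, uniform polylogarithmic circuits that diagonalize the covariances of rectangles would give $\mathsf{BQP}=\mathsf{PSPACE}$, even if they supply neither the eigenvalues nor their order (Theorem 5).

Three limits should be stated. Accuracy is measured by backward error, as usual for eigensolvers, so an individual eigenvector is resolved only when $\varepsilon$ is below its gap. The circuits act on a window held in the amplitudes of a state, and loading that state is a separate task. The degrees of the polynomials are not optimized, and no practical gate count is claimed.

## II. Setting

Indices start at zero, $\|\cdot\|$ is the operator norm, $^*$ is the conjugate transpose, and eigenvalues are listed in increasing order with multiplicity. A complex number is called rational when its real and imaginary parts are. Throughout, $\varepsilon\le1/2$.

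Circuits use ancillas and a fixed finite universal gate set closed under inverses. A circuit *implements* a unitary $U$ to error $\varepsilon$ if it maps $|x\rangle|0\rangle$ to within $\varepsilon$ of $|Ux\rangle|0\rangle$ for every unit vector $x$. We use three standard tools.

- A deterministic computation can be run reversibly with its work space erased, and a permutation has a small circuit if it and its inverse are efficiently computable [16].
- The Fourier transform of any order $M$ can be implemented with $\operatorname{polylog}(M/\varepsilon)$ gates [17].
- Robust oblivious amplitude amplification [18, Thm. 28]: let $V$ be unitary and $t$ odd, and let the block of a circuit between zero ancillas be within $\eta$ of $\sin(\pi/2t)V$, with $\eta$ small. Then $t$ uses of the circuit and its inverse, with reflections on the ancillas, give a circuit whose block is within $2t\eta$ of $V$. That circuit implements $V$ to error $O(\sqrt{t\eta})$.

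Let $R$ be Hermitian of order $N$ with eigenvalues $\mu_0\le\dots\le\mu_{N-1}$. A unitary $U$ is an *$\varepsilon$-KLT* of $R$ if

$$\|U^*RU-\operatorname{diag}(\mu_0,\dots,\mu_{N-1})\|\le\varepsilon .\tag{1}$$

Then $U$ is the exact ordered KLT of a matrix that has the eigenvalues of $R$ and lies within $\varepsilon$ of it. If $\mu_j$ is at distance $g$ from the other eigenvalues, the sine of the angle between column $j$ and the true eigenvector is at most $\varepsilon/g$. By Weyl's inequality, an $\varepsilon$-KLT of a Hermitian matrix within $\varepsilon$ of $R$ is a $3\varepsilon$-KLT of $R$. The analysis transform $U^*$ is the circuit run backward.

## III. Circuits from a Small Flux

For a unitary $V$ and intervals $I,J$ of indices, define the *mass* and the *flux* by

$$w(I,J)=\sum_{j\in I,\;k\in J}|V_{jk}|^2,\qquad \Phi(V)=\max_a\sum_{j<a\le k}|V_{jk}|^2 .$$

Rows and columns have unit norm. The sums over $j<a\le k$ and over $k<a\le j$ therefore both equal $a-w([0,a),[0,a))$.

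**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $V$ be unitary of order $N\ge2$, and let a bound $\Phi\ge\Phi(V)$ be given. Suppose Boolean circuits of size $T$ return every entry $V_{jk}$ and every mass $w(I,J)$ within $\eta=(\varepsilon/N)^c$. Then $V$ is implemented to error $\varepsilon$ by $\sqrt{1+\Phi}\;T\operatorname{polylog}(N/\varepsilon)$ gates. The circuit is constructed in time polynomial in this number.*

*Proof.* *The levels.* Pad $V$ with an identity so that $N=2^n$. Level $0$ consists of the blocks $\{k\}\times\{k\}$. For $1\le\ell\le n$, level $\ell$ consists of the blocks $I\times J$ in which $I$ and $J$ are the two halves, in either order, of a dyadic interval of length $2^\ell$. Each entry lies in exactly one block. Each row and each column meets exactly one block of each level. Every block has mass at most $1+\Phi$.

Choose $\kappa\ge\sqrt{1+\Phi}$ and an odd $t=O(n\sqrt{1+\Phi})$ so that $\alpha=(n+1)\kappa$ satisfies $1/\alpha=\sin(\pi/2t)$.

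*Sampling from estimated masses.* Let $p\ge0$ be weights of total $P$ on a dyadic interval. Suppose their sums over dyadic subintervals have positive estimates with error at most $\eta$. Descend the binary tree, choosing each half with probability proportional to its estimate, and let $q$ be the resulting distribution. The state with amplitudes $\sqrt{q(x)}$ is prepared by at most $n$ rotations with computed angles [19]. If two halves have sums $p_0,p_1$ and estimates $\tilde p_0,\tilde p_1$, then

$$\Bigl|(p_0+p_1)\frac{\tilde p_0}{\tilde p_0+\tilde p_1}-p_0\Bigr|\le3\eta .$$

Induction down the tree gives

$$|Pq(x)-p(x)|\le3n\eta\qquad\text{for every }x.\tag{2}$$

*Two isometries.* For a block $I\times J$ of level $\ell$, let $q_{\ell,J}$ be this distribution on $J$ for the weights $k\mapsto w(I,\{k\})$. For $k\in J$, let $q'_{\ell,k}$ be the distribution on $I$ for the weights $j\mapsto|V_{jk}|^2$. Let $\tilde w$ be the estimate of $w(I,J)$, clipped to $[0,\kappa^2]$. Let $\sigma_{jk}$ be the phase of the estimate of $V_{jk}$, taken as $1$ if the estimate is zero. Define

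$$\mathcal A|k\rangle=\frac1{\sqrt{n+1}}\sum_\ell\sum_{j\in I}\sigma_{jk}\sqrt{q'_{\ell,k}(j)}\;|\ell,j,k\rangle\Bigl(\frac{\sqrt{\tilde w}}\kappa|0\rangle+\sqrt{1-\frac{\tilde w}{\kappa^2}}\,|1\rangle\Bigr),$$

$$\mathcal B|j\rangle=\frac1{\sqrt{n+1}}\sum_\ell\sum_{k\in J}\sqrt{q_{\ell,J}(k)}\;|\ell,j,k\rangle|0\rangle .$$

In the first formula $I\times J$ is the block of level $\ell$ that meets column $k$. In the second it is the block that meets row $j$. Each isometry is implemented to error $\eta/\alpha$ by $T\operatorname{polylog}(N/\varepsilon)$ gates.

*The encoded matrix.* Only the block containing $(j,k)$ contributes to that entry of $\mathcal B^*\mathcal A$, so

$$\alpha(\mathcal B^*\mathcal A)_{jk}=\sigma_{jk}\sqrt{\tilde w\,q_{\ell,J}(k)\,q'_{\ell,k}(j)} .$$

By two applications of (2), the number under the root is within $(6n+1)\eta$ of $|V_{jk}|^2$. Also $\bigl|\sigma_{jk}|V_{jk}|-V_{jk}\bigr|\le2\eta$. Hence $\|\alpha\mathcal B^*\mathcal A-V\|=O(N\sqrt{n\eta})$. Amplitude amplification with $t$ uses implements $V$ to error $O(N^{1/2}(n\eta)^{1/4})$, which is at most $\varepsilon$ for large $c$. ∎

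The encoding of one block by its Frobenius norm is that of Kerenidis and Prakash [20]. Nguyen, Kiani and Lloyd [21] summed encodings over a hierarchical partition for kernels with known decay. The entries of a Cauchy stage need not decay in any prescribed way, because the nodes and the scalings can be very irregular. The next theorem obtains the required bound from unitarity instead.

Call an increasing sequence *$(K,\delta)$-spread* if $d_{j+K}-d_j\ge\delta$ whenever both terms exist.

**Theorem 2.** *Let $D$ and $H$ be Hermitian with $\operatorname{rank}(H-D)\le r$, and let both spectra lie in an interval of length $\Delta\ge\delta$. Suppose the eigenvalues of $D$ are $(K,\delta)$-spread. For any ordered orthonormal eigenbases $\hat U_D$ and $\hat U_H$,*

$$\Phi(\hat U_D^*\hat U_H)\le K+r+16r\bigl(1+\log_2(\Delta/\delta)\bigr).$$

*Proof.* Write $V=\hat U_D^*\hat U_H$, and let $d_j$ and $\lambda_k$ be the eigenvalues of $D$ and $H$. The matrix with entries $(\lambda_k-d_j)V_{jk}$ is $\hat U_D^*(H-D)\hat U_H$, so it has rank at most $r$. Fix a cut $a\ge1$ and put $E=d_{a-1}$.

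*Columns near the cut.* The columns $a\le k<a+K+r$ contribute at most $K+r$. For every later column, interlacing gives $\lambda_k\ge d_{k-r}\ge E+\delta$. Every row $j<a$ has $d_j\le E$.

*One scale.* For $h=2^\ell\delta\le\Delta$, consider the remaining pairs with $h\le\lambda_k-d_j<2h$. They lie in $I\times J$, where

$$I=\{j:E-2h<d_j\le E\},\qquad J=\{k:E\le\lambda_k<E+2h\}.$$

On $I\times J$ the matrix with entries $(\lambda_k-d_j)V_{jk}$ equals

$$V_{IJ}\operatorname{diag}(\lambda_k-E)-\operatorname{diag}(d_j-E)\,V_{IJ}.$$

Its norm is at most $4h$ because $\|V_{IJ}\|\le1$, and its rank is at most $r$. Its squared Frobenius norm is therefore at most $16rh^2$, and the pairs of this scale have mass at most $16r$. There are at most $1+\log_2(\Delta/\delta)$ scales. ∎

The mass across a cut is the quantity that governs Anderson's orthogonality catastrophe, and its logarithmic growth is familiar in that setting [22], [23]. Here the logarithm is an advantage, since an exponentially small $\delta$ costs only a polynomial factor.

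## IV. The Design Stage in Polylogarithmic Time

### A. Spline Matrices

A *spline* is a function on $\{0,\dots,M-1\}$ given by a partition into intervals and a polynomial with rational coefficients on each. No continuity is required. Its size is the bit length of the endpoints and of the full coefficient lists. A *spline matrix* of order $N=mM$ is

$$H=D+XY^*,\qquad D=\bigoplus_{k<M}D(k),\tag{3}$$

where $D(k)$ is an $m\times m$ array of splines and the $k$th block rows of $X$ and $Y$ are $m\times r$ arrays of splines. A spline vector is a column of such an $X$. We call (3) Hermitian when both terms are. Coordinate vectors are spline vectors, and projectors onto intervals of coordinates are spline matrices.

A polynomial can be summed over an interval exactly in polynomial time by Faulhaber's formula. Sums, products, adjoints and traces of spline matrices, and their products with spline vectors, are therefore found exactly in polynomial time.

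In this section and the next, "poly" denotes a polynomial in the input length. A number, vector or matrix that depends on the input is *computable* if a deterministic algorithm, given also $b$, returns a rational number, spline vector or spline matrix within $2^{-b}$ of it, in time polynomial in $b$ and the input length. Computable objects have norm at most $2^{\rm poly}$. Computability is therefore preserved by adjoints, traces, sums of polynomially many terms and products of a bounded number of factors. It is also preserved by inverting a matrix of polynomial order whose inverse has norm at most $2^{\rm poly}$.

**Proposition 1.** *Let $H$ be a Hermitian spline matrix.*

*(a) The reciprocal of a spline that vanishes at no index is computable.*

*(b) For rational nonreal $z$, the resolvent $(H-z)^{-1}$ is computable.*

*(c) Given $j$, the eigenvalue $\lambda_j$ is computable. Given a rational $x$ and a positive rational lower bound on its distance to the spectrum, the spectral projector below $x$ is computable.*

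*Proof.* (a) Let $f$ be one of the polynomials, of degree $d\ge1$. On an integer interval $[a,a+h]$ of its piece write $f(a+y)=f(a)(1+\sum_{\nu\ge1}e_\nu y^\nu)$. Estimate $\sum|e_\nu|h^\nu$ within $1/10$. Accept the interval if the estimate is at most $1/3$, and bisect it otherwise. Single points are accepted.

If no root of $f$ is within $8dh$ of $a$, factoring $f$ bounds the sum by $(1+1/8d)^d-1<1/7$, and the interval is accepted. Each root thus causes $O(d)$ rejections at each depth, so $O(d^2\log M)$ intervals result. On an accepted interval the sum is below $1/2$. The geometric series for $1/f$ then gains one bit per term, and $|f(a)|\ge2^{-\rm poly}$ because $f(a)$ is a nonzero rational of polynomial length.

(b) The determinant and adjugate of $D(k)-z$ are splines found in polynomial time. By (a), $G_0=(D-z)^{-1}$ is computable. The Woodbury identity gives

$$(H-z)^{-1}=G_0-G_0X(I+Y^*G_0X)^{-1}Y^*G_0 .$$

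The middle inverse has order $r$ and equals $I-Y^*(H-z)^{-1}X$. Its norm is at most $1+\|X\|\|Y\|/|\operatorname{Im}z|\le2^{\rm poly}$.

(c) *A rational sign function.* We use a sinc quadrature [24]. Put $y_\nu=e^{\nu/b}$ and

$$\rho_b(x)=\frac1{\pi b}\sum_{|\nu|\le3b^2}\Bigl(\frac{y_\nu}{x-iy_\nu}+\frac{y_\nu}{x+iy_\nu}\Bigr).$$

For real $x\ne0$ the term in parentheses is $\operatorname{sgn}(x)\operatorname{sech}(\nu/b-\log|x|)$. By Poisson summation, the sum over all integers $\nu$, divided by $\pi b$, is within $2\sum_{j\ge1}\operatorname{sech}(\pi^2bj)\le5e^{-\pi^2b}$ of $\operatorname{sgn}x$. When $|\log|x||\le b$, the omitted terms contribute at most $(4/\pi)e^{-2b}$. Hence

$$|\rho_b(x)-\operatorname{sgn}x|\le2^{-b}\qquad(2^{-b}\le|x|\le2^b),$$

and $|\rho_b|\le1+2^{-b}$ on the whole line. By (b), with the $y_\nu$ rounded, $P_{x,b}=\tfrac12(I-\rho_b(H-x))$ can be approximated in polynomial time. This proves the statement on projectors.

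*Bisection.* Take $2^b\ge4N+\|H\|+|x|$. An estimate of $\operatorname{tr}P_{x,b}$ within $1/8$ lies between

$$\#\{\lambda\le x-2^{-b}\}-\tfrac14\qquad\text{and}\qquad\#\{\lambda<x+2^{-b}\}+\tfrac14 .$$

If it exceeds $j+\frac12$, then $\lambda_j<x+2^{-b}$. Otherwise $\lambda_j>x-2^{-b}$. Bisection on $x$ finds $\lambda_j$. ∎

### B. A Basis That Needs No Gaps

Eigenvalues may coincide, or lie too close to be separated in polynomial time. Theorem 1 nevertheless requires all entries and masses to refer to one fixed unitary. The next proposition fixes one.

**Proposition 2.** *Let $H$ be a Hermitian spline matrix with $(K,\delta)$-spread eigenvalues, where $K\le\mathrm{poly}$ and the rational $\delta$ are part of the input. There are a partition of the indices into intervals, called clusters, and a unitary $U_H$ with these properties.*

*(a) A cluster has at most $K$ indices, its eigenvalues differ by less than $\delta$, and its columns of $U_H$ span its spectral subspace.*

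*(b) Each column of $U_H$, and the projector onto the span of each interval of columns, is computable.*

*(c) If $H=D$ is block diagonal, a circuit implementing $U_D$ to error $\varepsilon$ is constructed in time polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof.* *The clusters.* Put $\tau=\delta/2K$. Let $\tilde\lambda_j$ be the output of Proposition 1(c) at the fixed accuracy $\tau/4$. Place a break between $j-1$ and $j$ when $\tilde\lambda_j-\tilde\lambda_{j-1}\ge\tau$.

Where there is no break the true gap is below $3\tau/2$. So there cannot be $K$ consecutive places without a break, which gives the bounds in (a). At a break the true gap is at least $\tau/2$, and the midpoint of the two estimates is at least $\tau/4$ from the spectrum. The cluster of any index is thus found in polynomial time, and its spectral projector $P$ is computable.

*The basis of a cluster.* We use Gram-Schmidt with pivoting. Suppose $t<\operatorname{rank}P$ pivots have been chosen, and let $E$ hold their coordinate vectors. The matrix

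$$Q_t=P-PE(E^*PE)^{-1}E^*P,\qquad Q_0=P,\tag{4}$$

is a nonzero orthogonal projector, so its diagonal has mean at least $1/N$. Bisect the coordinates repeatedly, keeping the half whose diagonal has the larger estimated mean. The means are computed from traces, at the fixed accuracy $1/(4N\lceil\log_2N\rceil)$. The search ends at a coordinate $a$ with $(Q_t)_{aa}\ge1/2N$. This is the next pivot, and the next column is $Q_te_a/\sqrt{(Q_t)_{aa}}$.

The determinant of $E^*PE$ is the product of the preceding pivot values, and its eigenvalues are at most one. Its inverse therefore has norm at most $(2N)^K=2^{\rm poly}$. So each $Q_t$ is computable directly from $P$ and the list of pivots by (4).

Breaks and pivots are chosen at fixed accuracies and do not depend on the accuracy requested later. They define one exact unitary $U_H$ with computable columns. The projector onto an interval of columns is a difference of two projectors at breaks, corrected by at most $2K$ projectors of rank one. This proves (a) and (b).

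*The block diagonal case.* Now $P$ is block diagonal. By induction so is each $Q_t$, and each column is supported in the block of its pivot. Every block receives exactly $m$ columns.

We can list the columns of block $k$ as follows. For each eigenvalue $x$ of $D(k)$, search over $j$ by bisection, estimating $\lambda_j-x$ within $\tau/8$ and stopping when the estimate has modulus at most $\tau/4$. Until then the signs are correct, so the search does stop. It stops with $|\lambda_j-x|<\tau/2$, hence in the cluster of $x$. The pivots of these at most $m$ clusters give the list.

Let $\Pi$ send the index of the $a$th column in that list to $mk+a$. Both $\Pi$ and its inverse are found in polynomial time, and $U_D=(\bigoplus_kU_k)\Pi$ with $U_k$ unitary of order $m$. The direct sum has flux at most $m$ and computable entries. Its mass on $[0,a)\times[0,a')$ is an integer plus a partial sum within at most one block, so its masses are computable. Theorem 1 implements it. ∎

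### C. The Correction

**Theorem 3.** *Given a Hermitian spline matrix $H$, a deterministic algorithm constructs a circuit that implements an $\varepsilon$-KLT of $H$ to error $\varepsilon$. Its running time is polynomial in the size of $H$ and $\log(1/\varepsilon)$.*

*Proof.* Take $\varepsilon$ to be a power of two and count it in the input.

*Spreading the spectrum.* Let $d$ bound the degrees in $D(k)$, and let $L$ be the number of pieces of a common partition. Replace $D(k)$ by

$$D(k)+\gamma k^{d+1}I,\qquad\gamma=\frac{\varepsilon}{4M^{d+1}},$$

and keep the names $D$ and $H$. This changes $H$ by at most $\varepsilon/4$ and leaves $H-D$ unchanged.

For real $x$, on each piece $\det(D(k)-x)$ is now a polynomial in $k$ of degree $e=m(d+1)$ with leading coefficient $\gamma^m$. Each root is at distance less than $1/2$ from at most one integer. So the determinant has modulus at least $\gamma^m2^{-e}$ for all but $eL$ values of $k$.

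Let $\Omega=2^{\rm poly}$ bound $\|D\|$ and $\|H\|$, and let $|x|\le\Omega$. For each of the remaining $k$, the distance from $x$ to the spectrum of $D(k)$ is at least

$$\delta=\min\{\varepsilon/4,\ \gamma^m2^{-e}(2\Omega)^{1-m}\}\ge2^{-\rm poly}.$$

Thus at most $meL$ eigenvalues of $D$ lie in $(x-\delta,x+\delta)$, and the spectrum of $D$ is $(meL,\delta)$-spread. By the interlacing $d_{j-r}\le\lambda_j\le d_{j+r}$, both spectra are $(K,\delta)$-spread with $K=meL+2r$.

*The change of basis.* Take $U_D$ and $U_H$ from Proposition 2 and put $V=U_D^*U_H$. Its entries are inner products of computable vectors. Its masses are $w(I,J)=\operatorname{tr}(P^D_IP^H_J)$, with the projectors of Proposition 2(b), so they are computable too.

A rectangle made of whole clusters has the same mass in $V$ as in $\hat U_D^*\hat U_H$. A cut divides at most one cluster of rows and one of columns. Hence

$$\Phi(V)\le\Phi(\hat U_D^*\hat U_H)+2K\le\mathrm{poly}$$

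by Theorem 2. Theorem 1 implements $V$ and Proposition 2(c) implements $U_D$. Their product is $U_H$.

*The error.* By Proposition 2(a), $U_H$ is a $\delta$-KLT of the modified matrix. It is therefore a $(\delta+\varepsilon/2)$-KLT of the original one. ∎

*Remark 1 (the Cauchy stages).* Each parity branch in [1] has the form $\Lambda-WD_1W^{\mathsf T}$. The entries of $\Lambda$ and $W$ are trigonometric polynomials sampled on a grid, so Taylor expansion in the index approximates the branch by a spline matrix. Theorem 3 then implements the whole correction.

For a single stage the error can also be measured against the Cauchy matrix itself. Let the nodes be $\delta$-separated, with $\delta\le1$. Let the weights in the secular equation have modulus at least $\delta$ and total at most $1/\delta$. That equation keeps every root at least $\delta^3/3$ from its nearest node, and the nodes separate the roots. All gaps are therefore at least $\delta^3/3$, and an accuracy of order $\varepsilon\delta^3/\sqrt N$ in (1) gives the exact stage within $\varepsilon$, up to column phases. For an AR(1) window with a fixed rational pole $0<|\rho|<1$ one may take $\delta=M^{-O(1)}$.

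## V. Rational, Long-Memory and Integrated Windows

A *realization* consists of rational matrices $\Gamma_0,A,B,C,C_1,C_2,\Sigma$. Here $\Gamma_0$ is Hermitian of order $m$, $A$ has order $s$ and spectral radius at most one, and $\Sigma$ is Hermitian of order $2s$. Its window of length $M$ is the matrix $R$ with $m\times m$ blocks

$$R_{tt'}=\Gamma_{t-t'}+X_t\Sigma X_{t'}^*,\qquad0\le t,t'<M,\tag{5}$$

where

$$\Gamma_h=CA^{h-1}B=\Gamma_{-h}^*\quad(h\ge1),\qquad X_t=\bigl[\,C_1A^t\ \ \ C_2A^{M-1-t}\,\bigr].$$

The first term of (5) is the stationary window of [1]. The second allows effects that start at either end.

**Theorem 4.** *Given a realization, $M$ and $\varepsilon$, a deterministic algorithm constructs a circuit that implements an $\varepsilon$-KLT of the window (5) to error $\varepsilon$. The running time, and hence the number of gates, is polynomial in the bit length of the realization, $\log M$ and $\log(1/\varepsilon)$. The eigenvalue with any given index is computed classically within $\varepsilon$ in the same time.*

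*Proof.* Let $z_k=e^{2\pi ik/M}$, and let $F$ have blocks $F_{tk}=M^{-1/2}z_k^{\,t}I_m$. We show that $F^*RF$ is computable.

*Powers of $A$.* Expand $A^h$ in the Schur form of $A$. Products with $s$ strictly triangular factors vanish, so for $h\le M$

$$\|A^h\|\le a:=(1+M\|A\|_F)^s\le2^{\rm poly}.$$

Replacing $A$ by $(1-\gamma)A$ changes these powers by at most $M\gamma a$. With $\log(1/\gamma)$ polynomial in the input length and the requested number of bits, the change in $R$ is negligible. Make this replacement.

Then $|\det(z-A)|\ge\gamma^s$ on the unit circle, so $\|(z-A)^{-1}\|\le2^{\rm poly}$ there. Repeated squaring with rounding computes $A^M$ and loses $O(\log M\log(3a))$ bits.

*The Fourier form.* Let $L$ be the strictly lower block triangular part of $[\Gamma_{t-t'}]$. The block circulant with blocks $CA^{(t-t'-1)\bmod M}(I-A^M)^{-1}B$ has symbol $C(z_k-A)^{-1}B$. It exceeds $L$ by the matrix with blocks

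$$CA^t(I-A^M)^{-1}A^{M-1-t'}B,$$

which is the low-rank departure found in [1]. With $G_k=(z_k-A)^{-1}$, summing the geometric series gives

$$(F^*LF)_{kl}=\delta_{kl}\,CG_kB-\frac{z_k}M\,CG_k(I-A^M)G_lB .\tag{6}$$

In the same way, block row $k$ of $F^*X$ is

$$M^{-1/2}\bigl[\,z_kC_1G_k(I-A^M)\ \ \ C_2(\bar z_k-A)^{-1}(I-A^M)\,\bigr].\tag{7}$$

*Splines.* A Taylor polynomial in $k$ of degree $O(b)$, with rounded coefficients, approximates $z_k$ within $2^{-b}$ for $0\le k<M$. Cramer's rule, Proposition 1(a) and the resolvent bound then give spline approximations of $G_k$ and $(\bar z_k-A)^{-1}$. Since $R=I\otimes\Gamma_0+L+L^*+X\Sigma X^*$, formulas (6) and (7) show that $F^*RF$ is computable.

Take the Hermitian part $H$ of an approximation within $\varepsilon/3$. Apply Theorem 3 to $H$ with accuracy $\varepsilon/3$, and follow that circuit by $F$. Proposition 1(c) gives the eigenvalues. ∎

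Because the cost is polynomial in $s$, the theorem reaches beyond rational spectra. Call a matrix spectrum $S$ *piecewise analytic* if one period divides into finitely many arcs $(\omega_-,\omega_+)$ with the following two properties.

- For some $\kappa>0$ and $\beta<1$, $S$ extends holomorphically from the arc to the rhombus $|\operatorname{Im}\omega|<\kappa\min(\operatorname{Re}\omega-\omega_-,\ \omega_+-\operatorname{Re}\omega)$, and there $\|S(\omega)\|=O(\min_\pm|\omega-\omega_\pm|^{-\beta}+\max_\pm|\omega-\omega_\pm|^{-\beta})$.
- The endpoints, and the extension at rational points, can be evaluated to $b$ bits in polynomial time.

The growth condition says that $S$ grows at most like the power $-\beta$ of the distance to the nearer endpoint, and we may take $\beta\ge0$. Examples, with rational parameters, are fractional Gaussian noise, stationary ARFIMA and Gegenbauer processes, and ideal multiband spectra.

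**Corollary 1.** *A circuit implementing an $\varepsilon$-KLT to error $\varepsilon$ is constructed in time polynomial in $\log(M/\varepsilon)$ for the windows of the following processes.*

*(a) Stable vector ARMA processes with rational parameters. The time is also polynomial in the bit length of the model, which includes the orders and the number of channels.*

*(b) Any fixed stationary process with a piecewise analytic spectrum.*

*(c) For fixed $d$, the $d$-fold partial sums, started at zero, of a real scalar process from (a) or (b). These include ARIMA processes and sampled fractional Brownian motion.*

*Proof.* (a) Write the model in state-space form. Its Lyapunov equation is a rational linear system, and the solution gives a realization with $\Sigma=0$.

(b) We approximate the autocovariance by a sum of exponentials, in the manner of [26]. For $h\ge0$ start from $\Gamma_h=\frac1{2\pi}\int S(\omega)e^{ih\omega}\,d\omega$. Move each arc to the two segments that join its ends to $(\omega_-+\omega_+)/2+i\kappa(\omega_+-\omega_-)/4$. This is permitted because $\beta<1$.

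A point of these segments at distance $\varrho$ from the nearer end is the center of a disc of radius proportional to $\varrho$ in the upper half of the rhombus. On that disc the integrand is $O(\varrho^{-\beta})$ *uniformly in $h$*, since $|e^{ih\omega}|\le1$.

Discard the parts with $\varrho<2^{-b/(1-\beta)}$, at a cost of $O(2^{-b})$. Cut the rest into $O(b)$ pieces, each of length at most half the radius of the disc about its midpoint. By Taylor's theorem, the $b$-point Gauss rule on a piece has error $O(4^{-b}\varrho^{1-\beta})$. Hence

$$\Gamma_h=\sum_{\nu=1}^{O(b^2)}C_\nu\zeta_\nu^{\,h}+O(2^{-b}),\qquad|\zeta_\nu|<1,$$

for all $h\ge0$. Take $b=O(\log(M/\varepsilon))$, round the data while keeping $|\zeta_\nu|\le1$, and take the Hermitian part at $h=0$. The result is a realization of dimension $O(m\log^2(M/\varepsilon))$ whose window is within $\varepsilon/3$ of $R$.

(c) Let $\gamma_h$ be real and even, and put $v(h)=\sum_{|j|<h}(h-|j|)\gamma_j$. Partial summation in both indices takes $[\gamma_{t-t'}]$ to the matrix with entries

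$$\tfrac12\bigl(v(t+1)+v(t'+1)-v(|t-t'|)\bigr).$$

Partial sums of a sequence generated by $A$ are generated by a block triangular extension of $A$ whose new eigenvalues equal one. The sequence $v$ is a double partial sum, so this matrix has the form (5) with $C_2=0$. A further summation acts on its Toeplitz term in the same way and replaces $X_t$ by its partial sums. The form (5) therefore persists.

For a process from (b), start from the real part of the exponential sum. The $d$ summations enlarge the error by at most $M^{2d}$. ∎

**Corollary 2.** *For the windows of Theorem 4 and Corollary 1 and rational $\tau$, the unitary $e^{-i\tau R}$ is implemented to error $\varepsilon$ at a cost that is polynomial in the same quantities and in the bit length of $\tau$.*

*Proof.* Use accuracy of order $\varepsilon/(1+|\tau|)$. Apply $U^*$, then the phase $e^{-i\tau\mu_j}$ computed from the index $j$, then $U$, and use (1). ∎

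This is exponential fast-forwarding in the sense of [27]. Theorem 4 does not use positivity, so it covers every finite-range translation-invariant hopping Hamiltonian with rational couplings on an open chain of exponential length. Its classical eigenvalue statement has a precedent for banded matrices in Trench's formulas [25].

## VI. The Transform for Images

For a separable image model the circuits above can be tensored. For a finite-range field on a torus, the two-dimensional Fourier transform leaves only a small matrix at each frequency. A rectangle differs from a torus only along its edges, but the rank of that difference grows with the perimeter. The next theorem shows that the resulting difficulty is not peculiar to our method.

**Theorem 5.** *There are a constant $c$ and a real stationary moving-average field on $\mathbb Z^2$, with finitely many channels and with covariances only at the lags $0,\pm e_1,\pm e_2$, for which the following holds. Let $R$ be the covariance of an $M_1\times M_2$ window and let $\varepsilon=(M_1M_2)^{-c}$. Suppose that a classical algorithm, in time polynomial in $\log(M_1M_2)$, outputs a circuit implementing to error $\varepsilon$ some unitary $U$ with $U^*RU$ within $\varepsilon$ of a diagonal matrix. Then $\mathsf{BQP}=\mathsf{PSPACE}$.*

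*Proof.* *A shift register.* Fix a one-tape Turing machine that decides a $\mathsf{PSPACE}$-complete language in polynomial space. Write its successive configurations one after another, each as $W$ letters that begin with a separator. The resulting sequence obeys a fixed local rule

$$a_{t+W}=\varphi(a_{t-1},a_t,a_{t+1}).$$

We may take $a_0,a_1,a_2$ independent of the input. A finite control that holds three consecutive letters can generate the sequence, keeping the next $W-2$ letters in a register $x$ of $n=O(W)$ bits. It needs one operation, $x\mapsto(2x\bmod2^n)+b$, which inserts a chosen bit $b$ and reports the bit shifted out. The initial content $x_0$ is found from the input in polynomial time.

*An automaton on the rectangle.* Put $M_1=2^n$ and $M_2=2^n+x_0$. Consider a finite automaton that starts at $(0,0)$, moves by unit steps and senses the four walls.

To load the register it climbs to the top wall and then moves diagonally down to the right wall, arriving at $(M_1-1,x_0)$. It goes left to $(0,x_0)$ and diagonally to $(x_0,0)$.

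To shift the register it moves diagonally from $(x,0)$ to $(0,x)$. It descends to the bottom wall, and for each step down it advances the first coordinate twice modulo $M_1$. An advance from the right wall is a walk to the left wall, and it shows that the bit shifted out is $1$. The automaton is now at $(2x\bmod M_1,0)$ and takes $b$ steps to the right.

When the machine halts, the automaton returns to $(0,0)$ and stops, in the state $q_{\rm acc}$ exactly if the input is accepted. Let $Q$ be its fixed set of states and $q_0$ its initial state. Put $P=M_1M_2$.

*A linear system.* Let $S_1,S_2$ be the unit shifts truncated to the rectangle. The wall projectors are $I-S_jS_j^*$ and $I-S_j^*S_j$, and the projector $E$ onto the corner $(0,0)$ is a product of two of them. Let $G$ send the coordinate vector of each configuration of the automaton to that of its successor, or to zero if there is none. Then $G$ is a $Q\times Q$ array of fixed polynomials in $S_1,S_1^*,S_2,S_2^*$.

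Put $\chi=e^{2\pi i\sqrt2}$, and let $\theta$ be a small positive constant chosen below. Let $f$ and $a$ be functions on the rectangle, and let $u$ be a function on configurations. For $v=(f,u,a)$ let $Lv=0$ denote the system

$$\begin{gathered}(S_j^*-S_j^*S_j)f=0,\qquad(S_j^*-S_j^*S_j)a=0\qquad(j=1,2),\\ (I-\chi G)u=\theta\,e_{q_0}\otimes Ef,\qquad Ea=Eu_{q_{\rm acc}} .\end{gathered}\tag{8}$$

The first line says that $f$ and $a$ are constant.

The phase $\chi$ disposes of cycles. Let $c_0,c_1,\dots$ be the trajectory from any configuration. Then $(I-\chi G)y=e_{c_0}$ is solved by $y=\sum_t\chi^te_{c_t}$, summed over distinct configurations, with the terms on a final cycle of length $\ell$ divided by $1-\chi^\ell$. The distance from $\ell\sqrt2$ to the integers is at least $1/4\ell$, so $|1-\chi^\ell|\ge1/\ell$. Hence $I-\chi G$ is invertible, and its inverse has norm at most $(|Q|P)^2$.

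The kernel of $L$ is therefore spanned by one vector $v_0=(\mathbf 1,u,a)$. It has $\|u\|^2\le\theta^2|Q|P$, and

$$\|a\|^2=\theta^2P\ \text{ if the input is accepted},\qquad a=0\ \text{ otherwise}.\tag{9}$$

Moreover, every $v$ with $f(0,0)=0$ satisfies $\|v\|\le P^{O(1)}\|Lv\|$. To see this, bound $f$ by summing its differences, then $u$ by the inverse just estimated, and then $a$ from its corner value and its differences.

*Removing the products of shifts.* Let $\mathcal W$ be the set of words in $S_1,S_1^*,S_2,S_2^*$ whose length is at most the degree of (8). Write $L=\sum_{w\in\mathcal W}L_w\otimes w$ with constant matrices $L_w$. Introduce an unknown $y_w$ for each word, and let $Zy=0$ denote the system

$$y_{Sw}=Sy_w\quad(S\text{ a letter},\ Sw\in\mathcal W),\qquad\sum_wL_wy_w=0 .$$

Then $Z$ has degree one in the shifts. Its kernel is spanned by $Jv_0$, where $Jv=(wv)_{w\in\mathcal W}$, and

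$$\|v\|\le\|Jv\|\le\sqrt{|\mathcal W|}\,\|v\|.$$

Both $\|y-Jy_\emptyset\|$ and $\|Ly_\emptyset\|$ are $O(\|Zy\|)$. So $\|y\|\le P^{O(1)}\|Zy\|$ on a hyperplane, and every nonzero singular value $\sigma$ of $Z$ is at least $P^{-O(1)}$. Put

$$T=\begin{bmatrix}0&Z^*\\Z&-I\end{bmatrix}.$$

Its kernel is spanned by $(Jv_0,0)$. Its other eigenvalues are $-1$ or of the form $(-1\pm\sqrt{1+4\sigma^2})/2$, so they have modulus at least some $g=P^{-O(1)}$.

Let $\phi$ be the unit vector along $(J(\mathbf 1,0,0),0)$. In each channel it is a multiple of the indicator of a rectangle, so it is prepared in polynomial time. Its distance to the kernel is at most $\theta\sqrt{|\mathcal W|(|Q|+1)}$. Fix a rational $\theta$ that makes this at most $1/10$.

Call the component $a$ of $y_\emptyset$ the answer channel. By (9), a unit kernel vector has squared norm at least $p_0=\theta^2/(2|\mathcal W|)$ in that channel if the input is accepted, and zero otherwise.

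*The field.* Replace each complex entry of $T$ by its real $2\times2$ form. A fixed unitary on each pair of channels takes the new matrix to $T\oplus\bar T$. The gap $g$ persists, as does a preparable state $\phi$ within $1/10$ of the kernel. The statement about the answer, now held in two channels, is true for every unit vector of the two-dimensional kernel. We keep the name $T$. It has the form

$$T=T_0\otimes I+\sum_{j=1,2}\bigl(T_j\otimes S_j+T_j^{\mathsf T}\otimes S_j^*\bigr)$$

with fixed real matrices $T_j$.

Choose a constant $c_0$ so large that $c_0I+T_0-\sum_j(I+T_jT_j^{\mathsf T})$ has a real square root $K$. With independent unit white fields $\xi^{(0)},\xi^{(1)},\xi^{(2)}$, define

$$x_t=K\xi^{(0)}_t+\sum_{j=1,2}\bigl(\xi^{(j)}_t+T_j\xi^{(j)}_{t-e_j}\bigr),$$

taking $K$ symmetric. This field does not depend on the input, and its window covariance is $R=c_0I+T$.

*The decision.* By hypothesis the columns of $U$ satisfy $\|(T-\nu_j)u_j\|\le\varepsilon$ for some real numbers $\nu_j$. Call $j$ good if $|\nu_j|\le g/2$. A good column is within $2\varepsilon/g$ of the kernel. Any other column has projection of norm at most $2\varepsilon/g$ on the kernel.

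Apply $U^*$ to $\phi$ and measure the index. The total amplitude on indices that are not good is at most $1/10+O(\varepsilon\sqrt P/g)$. For large $c$ we therefore obtain a good $j$ with probability at least $0.9$.

Now prepare $U|j\rangle$ and measure the channel. For large $c$, an answer channel appears with probability at least $p_0/2$ if the input is accepted, and at most $p_0/10$ otherwise. A constant number of repetitions with the same $j$ decides the language. Thus $\mathsf{PSPACE}\subseteq\mathsf{BQP}$, and the reverse inclusion is standard. ∎

The proof borrows four-way automata from Blum and Hewitt [28], and the removal of products is the linearization trick used in [29]. The encoding of an input in the size of a translation-invariant system follows Gottesman and Irani [31], whose systems have many particles. Spectral problems for general succinct sparse matrices were already known to be $\mathsf{PSPACE}$-hard at exponential precision [27], [30]. Theorem 5 obtains hardness from one block Toeplitz symbol, with no boundary terms other than truncation, and from the basis alone.

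## VII. Conclusion

The Cauchy corrections of [1] have polylogarithmic quantum circuits. So does the ordered KLT, in the backward sense (1), of every window with a rational realization of spectral radius at most one and of every fixed piecewise analytic spectrum. Small eigenvalue gaps enter only through their logarithm, because the circuit is built from the masses of the change of basis and does not rely on time evolution. For multichannel images the corresponding statement fails unless $\mathsf{BQP}=\mathsf{PSPACE}$.

Two questions remain. The field of Theorem 5 has many channels, and we do not know whether a scalar nonseparable field is also hard. The circuits of Theorem 4 use general-purpose arithmetic, and we do not know how close an AR($p$) window can come to the $O(\log^2M)$ gates of the cosine transform.
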